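# Classifying the Smoothers That Are Always Calibrated

Claude

*Autonomous unpublished manuscript*

## Abstract

A recalibration method is *always calibrated* if its output is calibrated however the labels depend on the inputs. Histogram binning has this property, as does the trivial method that replaces every confidence with the accuracy. Gaussian kernel regression, which is used to draw smooth reliability diagrams, does not. In this work, we find all linear smoothers that have it. Besides binning there is exactly one other mechanism: averaging with exponential weights along a measure-preserving flow. With three or more classes, these are precisely the smoothers whose output is always confidence calibrated, while only conditional expectations are always fully calibrated. We then determine what the property costs. Every always calibrated smoother with finite degrees of freedom has exactly the Brier risk of a randomly chosen histogram, at every sample size and for every label distribution. Finally, among kernels on the circle with worst-case calibration error at most $\epsilon$, the best excess Brier risk from $n$ samples is of order $\min\{n^{-2/3},\epsilon^{-2/5}n^{-4/5}\}$ at every smooth, nonconstant calibration curve with values in $(0,1)$.

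## 1 Introduction

A low calibration error need not indicate a good model. Chidambaram and Ge (2025) make this point with *mean replacement recalibration* (MRR), which keeps a classifier's predictions and reports its overall accuracy as the confidence in each one. MRR is calibrated by construction, and it discards everything the model knew about its own mistakes. To expose such losses, they propose calibration-sharpness diagrams, which are drawn using kernel regression.

The trivial method and the diagnostic tool are objects of the same kind. Both are *linear smoothers*: they average labels using weights that do not depend on the labels. In fact, MRR is kernel regression with infinite bandwidth. Yet MRR and histogram binning are calibrated for every label distribution, while the Gaussian kernel regression curve, used as a predictor, generally is not.

It is tempting to conclude that calibration by construction requires bins, and on a finite sample it does (Gavrilopoulos and Ziegel, 2026). For continuously distributed confidences, we will see that it does not. This leads to two questions:

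- Which linear smoothers are calibrated for every label distribution, and does the answer differ between confidence calibration and full calibration?
- How much generalization must a smoother give up to have this property, exactly or approximately?

### 1.1 Summary of Main Contributions and Takeaways

1. We classify the always calibrated smoothers on an arbitrary probability space (Theorem 4.1). Each is a conditional expectation followed by an exponential average along a measure-preserving semiflow. The same class is characterized by multi-class confidence calibration, and by exactness of the plug-in sharpness term for the log loss. Full calibration removes the flow.
2. With finite degrees of freedom, the classification becomes explicit (Theorem 4.2). There are finitely many bins, and each is either averaged or wound into a loop and smoothed with a one-sided exponential kernel. On a compact connected domain, MRR is the only example with continuous weights (Corollary 4.3).
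3. We show that each of these explicit smoothers has the same Brier risk as a random histogram (Theorem 4.4). For kernels on the circle, we also find the trade-off between approximate calibration and risk, up to constants (Theorem 4.5 and Corollary 4.6). It is attained by an explicit asymmetric kernel.

The takeaway is that **a linear smoother can be calibrated by construction without being a histogram, but it cannot then have lower Brier risk than the best histogram.**

### 1.2 Related Work

**Calibration by construction.** Histogram binning (Zadrozny and Elkan, 2001) and isotonic regression are calibrated on the data used to fit them. Berta et al. (2024) give a multi-class adaptive binning scheme with the same property, and Allen et al. (2025) turn in-sample calibration into conformal guarantees. Gupta et al. (2020) rule out distribution-free guarantees for injective recalibration maps. The closest classification we know is Proposition 2.1 of Gavrilopoulos and Ziegel (2026): every in-sample calibrated procedure is a binning procedure. Their argument covers nonlinear methods but relies on the sample being finite. We restrict to linear methods and allow any input distribution.

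**Smoothing and calibration.** A kernel regression curve is the conditional accuracy given a noisy copy of the confidence (Błasiok and Nakkiran, 2024). Evaluating it at that noisy copy therefore gives a calibrated randomized predictor. We evaluate it at the confidence itself, as the estimator of Chidambaram and Ge (2025) does. In online prediction, Mannor et al. (2007) showed that a forecast which tracks recent binary outcomes is weakly calibrated. Our example in Section 3 is an exact, continuous form of that phenomenon. Our main results concern its converse and its cost.

**Reynolds operators.** Operators of the form (4.2) below are classical. Rota (1964) obtained such representations for operators satisfying the Reynolds identity $T(fg)=Tf\,Tg+T((f-Tf)(g-Tg))$, under further hypotheses. What is new here, to our knowledge, is that calibration alone forces this form. Our proof does not use Rota's theorem. The eigenfunction argument for Theorem 4.2 follows Halmos and von Neumann (1942).

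**Random histograms.** Kernels have long been represented as averages of random binnings (Scott, 1985; Rahimi and Recht, 2007). Theorem 4.4 uses a representation of this kind. Its conclusion concerns the risk of a *single* random histogram, rather than that of their average.

## 2 Preliminaries

**Notation.** Let $X\sim\mu$ be the input to the recalibration method, taking values in a probability space $(\mathcal X,\mu)$. It may be a model's confidence, its probability vector, or any other feature. We treat functions on $\mathcal X$ as random variables and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. The circle $\mathbb T=\mathbb R/\mathbb Z$ carries the uniform measure, and $\hat K(l)=\int_{\mathbb T}K(s)e^{-2\pi ils}ds$. The Bregman divergence of $\phi$ is $d_\phi(x,y)=\phi(x)-\phi(y)-\nabla\phi(y)^\top(x-y)$.

**Calibration.** Let $\eta:\mathcal X\to\Delta^{k-1}$ be the conditional distribution of the label. A predictor $g:\mathcal X\to\Delta^{k-1}$ is *fully calibrated* if $\mathbb E[\eta\mid g]=g$. It is *confidence calibrated* if $\mathbb E[\eta^c\mid h]=h$, where $h=\max_i g^i$ and $c$ is the smallest index attaining this maximum.

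If the predicted class is held fixed, as in MRR, the problem is scalar. The *calibration curve* $m:\mathcal X\to[0,1]$ is the conditional probability that the prediction is correct. A reported confidence $u$ has expected calibration error

$$\mathrm{ECE}(u;m)=\mathbb E\big|\mathbb E[m\mid u]-u\big|=\sup_{\psi}\mathbb E[\psi(u)(m-u)],\tag{2.1}$$

where $\psi$ ranges over continuous functions with $|\psi|\le1$.

**Smoothers.** A *smoother* is a linear map $T:L^\infty(\mu)\to L^\infty(\mu)$ with $T1=1$ and $Tf\ge0$ whenever $f\ge0$. It may depend on $\mu$ in any way, and it acts on $\eta$ coordinatewise. Its worst-case calibration error is

$$\mathrm{ECE}^*(T)=\sup_{m:\mathcal X\to[0,1]}\mathrm{ECE}(Tm;m).$$

We call $T$ **always calibrated** if $\mathrm{ECE}^*(T)=0$. By rescaling, this means that $\mathbb E[f\mid Tf]=Tf$ for all bounded $f$.

We say that $T$ has *weights* $t$ if $Tf(x)=\int t(x,y)f(y)\,d\mu(y)$. MRR has $t\equiv1$. Histogram binning has $t(x,y)=1/\mu(B)$ when $x$ and $y$ lie in the same bin $B$, and $t(x,y)=0$ otherwise. Nadaraya–Watson kernel regression has $t(x,y)=K(x-y)/\int K(x-z)\,d\mu(z)$. The *degrees of freedom* are $\mathrm{df}(T)=\iint t^2\,d\mu\,d\mu$, or $\infty$ if there are no weights. For a histogram, this is the number of bins.

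**Risk.** We treat $\mu$ as known, since learning it requires no labels. Given $n$ independent pairs $(X_i,Z_i)$ with $X_i\sim\mu$ and $Z_i\mid X_i\sim\mathrm{Bernoulli}(m(X_i))$, the sample version of $Tm$ is $\hat m(x)=\frac1n\sum_i t(x,X_i)Z_i$. Its excess Brier risk is

$$\mathcal R_n(T,m)=\mathbb E\|\hat m-m\|^2=\|m-Tm\|^2+\frac{\langle m,v_T\rangle-\|Tm\|^2}{n},\qquad v_T(y)=\int t(x,y)^2d\mu(x).\tag{2.2}$$

Jensen's inequality gives $\|Tm\|^2\le\langle m^2,v_T\rangle$. So if $m(1-m)\ge\gamma$, then

$$\frac{\gamma\,\mathrm{df}(T)}{n}\le\mathcal R_n(T,m)-\|m-Tm\|^2\le\frac{\mathrm{df}(T)}{n}.\tag{2.3}$$

Our calibration statements concern $Tm$. The sample version differs from it by at most $\mathrm{df}(T)/n$ in mean square.

## 3 A Kernel That Is Always Calibrated

Suppose that the model's confidence has a continuous distribution. Replace it by its quantile and join the ends of $[0,1]$, so that $X$ is uniform on $\mathbb T$. Kernel regression is then convolution with a probability density $K$, and $\mathrm{df}(K)=\int K^2$.

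The wrapped Gaussian kernel fails to be always calibrated at every bandwidth. For $m=\frac12+\frac12\cos2\pi lx$, its output is $\frac12+\frac12\hat K(l)\cos2\pi lx$ with $\hat K(l)>0$. This output determines $m$, so its ECE is $(1-\hat K(l))/\pi$, which tends to $1/\pi$ as $l\to\infty$.

Now consider the wrapped one-sided exponential kernel with rate $L>0$:

$$\kappa_L(s)=\frac{Le^{-Ls}}{1-e^{-L}}\ \ (0\le s<1),\qquad\hat\kappa_L(l)=\frac1{1+2\pi il/L},\qquad\mathrm{df}(\kappa_L)=\frac L2\coth\frac L2.\tag{3.1}$$

For every bounded $m$, the function $u=\kappa_L*m$ is Lipschitz on $\mathbb T$ and satisfies $u'=L(m-u)$ almost everywhere. Hence, for every continuous $\psi$,

$$\int_{\mathbb T}\psi(u)(m-u)=\frac1L\int_{\mathbb T}\psi(u)\,u'=0.\tag{3.2}$$

So $\kappa_L$ is always calibrated. Its output is underconfident where it rises and overconfident where it falls, and the two errors cancel at each confidence level.

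Table 1 compares these methods. The exponential kernel has more bias than a histogram with the same degrees of freedom, and both have far more than the Gaussian. Section 4 shows that this pattern is forced.

| Smoother | $\mathrm{ECE}^*$ | Squared bias divided by $\mathrm{Var}(m)$ |
|---|---|---|
| MRR | $0$ | $1$ |
| Histogram with equal bins | $0$ | $\sim\pi^2/(3d^2)$ |
| One-sided exponential kernel | $0$ | $\sim\pi^2/d^2$ |
| Gaussian kernel | $\ge1/\pi$ | $\sim\pi^2/(4d^4)$ |

*Table 1: Smoothers on $\mathbb T$, with bias evaluated at $m=\frac12+\frac12\cos2\pi x$. The last three rows are asymptotics as the degrees of freedom $d$ grow.*

## 4 Main Theoretical Results

The calculation (3.2) works because rotating the circle preserves the distribution of every function on it. We isolate this property. A **measure-preserving semiflow** on a sub-$\sigma$-algebra $\mathcal G$ is a strongly continuous semigroup $(U_s)_{s\ge0}$ of linear operators on $L^2(\mathcal G)$ such that $U_su$ has the same distribution as $u$ for all $s$ and $u$. In Section 3, $U_su(x)=u(x-s/L)$.

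**Theorem 4.1 (Classification).** *Let $T$ be a smoother on any probability space, and fix $k\ge2$. The following are equivalent.*

*(a) $T$ is always calibrated.*

*(b) $T\eta$ is confidence calibrated for every $\eta:\mathcal X\to\Delta^{k-1}$.*

*(c) For $\phi(z)=\sum_iz_i\log z_i$ and every $\eta$ with coordinates bounded away from zero,*
$$\mathbb E[d_\phi(\eta,T\eta)]=\mathbb E[\phi(\eta)]-\mathbb E[\phi(T\eta)].\tag{4.1}$$

*(d) There are a sub-$\sigma$-algebra $\mathcal G$ and a measure-preserving semiflow on it such that*
$$Tf=\int_0^\infty e^{-s}\,U_s\,\mathbb E[f\mid\mathcal G]\,ds.\tag{4.2}$$

*In that case (4.1) holds for every $\phi$ that is $C^1$ in the interior of the simplex. If $k\ge3$, then $T\eta$ is fully calibrated for every $\eta$ if and only if $T$ is a conditional expectation.*

The proof is in Appendix B. The idea is to regard $Tf-f$ as a velocity attached to $Tf$. Calibration says that moving at this velocity leaves the distribution of $Tf$ unchanged to first order, and integrating the motion produces the semiflow. In (b), the predicted class is recomputed after smoothing, and ties may have positive probability.

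Condition (c) has a direct meaning for the diagrams of Chidambaram and Ge (2025). For an original confidence $h$, their estimator of calibration error has population value $\mathbb E[\varphi(Tm)-\varphi(h)-\varphi'(h)(m-h)]$. The loss actually removed by replacing $h$ with the plotted curve $Tm$ is $\mathbb E[d_\varphi(m,h)-d_\varphi(m,Tm)]$. Equality of these two quantities is the binary case of (4.1). For the log loss, they therefore agree for all curves exactly when $T$ has the form (4.2).

*Remark.* The Brier score cannot replace the log loss in (c). Let $V$ be the cyclic shift on three equally likely points, and let $T=(I+V)/2$. Then $\langle f-Tf,Tf\rangle=0$, which is (4.1) for the Brier score. But $Tf$ is not calibrated when $f$ takes three distinct values.

### 4.1 Smoothers With Finite Degrees of Freedom

By (2.3), finite risk under label noise requires $\mathrm{df}(T)<\infty$. This leaves only the simplest flows.

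A **looped binning** consists of a finite partition of $\mathcal X$ into bins of positive measure, with $t(x,y)=0$ across bins. Each bin $B$ is of one of two types.

- On a *flat* bin, $t(x,y)=1/\mu(B)$.
- A *looped* bin has a rate $L>0$ and a map $\theta:B\to\mathbb T$ that is uniformly distributed under $\mu(\cdot\mid B)$. On it, $t(x,y)=\kappa_L(\theta(x)-\theta(y))/\mu(B)$.

**Theorem 4.2.** *A smoother with $\mathrm{df}(T)<\infty$ is always calibrated if and only if it is a looped binning.*

The theorem assumes no geometry on $\mathcal X$, so the circles arise from calibration itself. Since $\kappa_L$ has a jump, it also singles out MRR.

**Corollary 4.3.** *Let $\mathcal X$ be a compact metric space on which $\mu$ has full support. Every always calibrated smoother with continuous weights is a histogram binning. If $\mathcal X$ is connected or the weights are strictly positive, it is MRR. In particular, Gaussian Nadaraya–Watson regression on confidences in $[0,1]$ is always calibrated only when the confidence is almost surely constant.*

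Both proofs are in Appendix C. The corollary includes finite $\mathcal X$, where all weights are continuous.

### 4.2 The Cost of Exact Calibration

One might hope that loops improve on histograms, since they can follow the calibration curve within a bin. In Brier risk they never improve on the best one.

**Theorem 4.4.** *Let $T$ be always calibrated with $\mathrm{df}(T)<\infty$. There is a random finite partition $\Pi$, whose distribution depends only on $T$, such that $\mathbb E|\Pi|=\mathrm{df}(T)$ and the associated histogram binning $P_\Pi$ satisfies*

$$\mathcal R_n(T,m)=\mathbb E_\Pi\big[\mathcal R_n(P_\Pi,m)\big]\qquad\text{for all }m\text{ and }n.\tag{4.3}$$

*Consequently, if $m(1-m)\ge\gamma$ and $m(X)$ has a density bounded by $\rho$, then $\mathcal R_n(T,m)\ge\frac45\big(\gamma/(\rho n)\big)^{2/3}$.*

The proof, in Appendix D, constructs $\Pi$ by cutting each loop into a random number of arcs with Dirichlet lengths.

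### 4.3 The Cost of Approximate Calibration

Ordinary kernel regression attains risk $n^{-4/5}$ on smooth curves, away from boundary effects. Theorem 4.4 thus shows that exact calibration costs a power of $n$. We now find how this cost disappears as the requirement is relaxed. We do so for convolution with probability densities on $\mathbb T$. Write

$$\tau(d,\epsilon)=\min\Big\{\frac1d,\ \frac1{\epsilon d^2}\Big\},$$

with the convention $1/0=\infty$.

**Theorem 4.5.** *Let $d\ge2$ and $\epsilon\in[0,1]$.*

*(i) Every kernel with $\mathrm{df}(K)\le d$ and $\mathrm{ECE}^*(K)\le\epsilon$ satisfies, for every $m$,*
$$\|m-K*m\|\ge160^{-2}\,\tau(d,\epsilon)\sqrt{\mathrm{Var}(m)}.$$

*(ii) Some kernel with $\mathrm{df}(K)\le d$ and $\mathrm{ECE}^*(K)\le\epsilon$ satisfies, for every $m\in C^2(\mathbb T)$,*
$$\|m-K*m\|\le\tau(d,\epsilon)\,\|m''\|.$$

For $\epsilon\le1/d$, the kernel in (ii) is $\kappa_d$. Otherwise it is the wrapping onto $\mathbb T$ of

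$$K_{d,\epsilon}(s)=\frac d{1+\epsilon}\Big(e^{-ds}\,\mathbb 1_{s>0}+\epsilon^2e^{\epsilon ds}\,\mathbb 1_{s<0}\Big),\qquad s\in\mathbb R.\tag{4.4}$$

The long left tail cancels the mean of the one-sided kernel while carrying mass less than $\epsilon$. At $\epsilon=1$ we recover the Laplace kernel.

**Corollary 4.6.** *Let $m\in C^2(\mathbb T)$ be nonconstant with values in $(0,1)$. For all $n\ge1$ and $\epsilon\in[0,1]$,*

$$\inf_{K:\ \mathrm{ECE}^*(K)\le\epsilon}\mathcal R_n(K,m)\asymp\min\big\{n^{-2/3},\ \epsilon^{-2/5}n^{-4/5}\big\},$$

*with constants depending only on $m$.*

The lower bound holds at each such curve, even for a kernel chosen with knowledge of it. Tolerating a worst-case calibration error up to $n^{-1/3}$ therefore does not improve the rate, and attaining the rate $n^{-4/5}$ requires a worst-case error bounded away from zero. The proofs are in Appendix E. The lower bound uses only the test function $\psi(u)=2u-1$, so it does not depend on the discontinuity of ECE.

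## 5 Worked Examples

### 5.1 Revisiting MRR

Take a model whose confidence is uniform on $[0,1)$ and already calibrated, so that $m(x)=x$. Solving $u'=L(m-u)$ on the circle gives

$$u(x)=x-\frac1L+\frac{e^{-Lx}}{1-e^{-L}}.$$

Like MRR, this recalibration preserves accuracy and has zero ECE. Unlike MRR, it gives confidences with a continuous distribution. Yet at $L=20$ it assigns confidence about $0.95$ to the least reliable inputs. The Brier score rises by $(\mathrm{df}(\kappa_L)-1)/L^2\approx0.0225$, so reporting a proper score alongside ECE, as Chidambaram and Ge (2025) recommend, does reveal the damage.

Loops also have a finite-sample form. Sort a calibration set by confidence, and let $m$ equal the $i$-th correctness label $z_i$ on the $i$-th arc of length $1/n$. The values $u_i=u(i/n)$ solve the cyclic recursion $u_i=e^{-L/n}u_{i-1}+(1-e^{-L/n})z_i$. By (3.2), evaluating $u$ at a uniform point of each arc gives a randomized predictor that is exactly calibrated in sample. Since $|u'|\le L$, it differs from $u_i$ by at most $L/n$.

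### 5.2 Comparison to Full Calibration

Let $k=3$, $L=2\pi$ and $\eta^j(x)=\frac13(1+\cos2\pi(x-j/3))$. By (3.1),

$$(\kappa_L*\eta^j)(x)=\tfrac13\big(1+2^{-1/2}\cos\alpha_j\big),\qquad\alpha_j=2\pi(x-j/3)-\pi/4.$$

Class $j$ is predicted when $|\alpha_j|<\pi/3$ modulo $2\pi$. Averaging $\eta^j=\frac13(1+\cos(\alpha_j+\pi/4))$ over the two signs of $\alpha_j$ returns the reported confidence, as Theorem 4.1 requires. However, the predicted vector determines $x$. The entire excess Brier loss, which equals $1/12$, is therefore full calibration error, although the confidence calibration error is zero.

## 6 Conclusion

We have shown that linear smoothers become calibrated by construction in only two ways: by pooling inputs, and by exponential averaging along a measure-preserving semiflow. The second mechanism separates confidence calibration from full calibration, but it gives no advantage over histograms in Brier risk.

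Our results require weights that do not depend on the labels, which excludes isotonic regression and bandwidths tuned on the same labels. The classification and the risk identity hold on any probability space, while the approximate trade-off is proved only for kernels on the circle. Extending that trade-off to general smoothers remains open.

## Ethics Statement

This work is theoretical and uses no data. Its constructions can make a poor predictor look perfectly calibrated, which is one more reason not to judge models by calibration error alone.

## Reproducibility Statement

The appendices prove every theorem and corollary. The values in Table 1 and Section 5 come from closed-form expressions, and no experiments were run.

## References

- S. Allen, G. Gavrilopoulos, A. Henzi, G.-R. Kleger, and J. Ziegel. In-sample calibration yields conformal calibration guarantees. arXiv:2503.03841, 2025.
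- E. Berta, F. Bach, and M. Jordan. Classifier calibration with ROC-regularized isotonic regression. *AISTATS*, 2024.
- J. Błasiok and P. Nakkiran. Smooth ECE: Principled reliability diagrams via kernel smoothing. *ICLR*, 2024.
- M. Chidambaram and R. Ge. Reassessing how to compare and improve the calibration of machine learning models. *ICLR*, 2025. arXiv:2406.04068.
- G. Gavrilopoulos and J. Ziegel. Uncertainty quantification for expectation-calibrated predictions. arXiv:2608.26703, 2026.
- C. Gupta, A. Podkopaev, and A. Ramdas. Distribution-free binary classification: prediction sets, confidence intervals and calibration. *NeurIPS*, 2020.
- P. R. Halmos and J. von Neumann. Operator methods in classical mechanics, II. *Annals of Mathematics*, 43, 1942.
- S. Mannor, J. S. Shamma, and G. Arslan. Online calibrated forecasts: Memory efficiency versus universality for learning in games. *Machine Learning*, 67, 2007.
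- A. Pazy. *Semigroups of Linear Operators and Applications to Partial Differential Equations*. Springer, 1983.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
- G.-C. Rota. Reynolds operators. *Proceedings of Symposia in Applied Mathematics*, 16, 1964.
- D. W. Scott. Averaged shifted histograms: Effective nonparametric density estimators in several dimensions. *Annals of Statistics*, 13, 1985.
- B. Zadrozny and C. Elkan. Obtaining calibrated probability estimates from decision trees and naive Bayesian classifiers. *ICML*, 2001.

## A Background Results

We use three standard facts. The first is the Lumer–Phillips theorem together with basic properties of generators (Pazy, 1983, Chapter 1).

**Theorem A.1.** *Let $A$ be a linear operator with dense domain $D$ in a real Hilbert space. If $\langle Au,u\rangle\le0$ on $D$ and $I-A$ is surjective, then $A$ generates a strongly continuous contraction semigroup.*

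*For any strongly continuous contraction semigroup $(U_s)$ with generator $A$ and domain $D$, we have $(I-A)^{-1}=\int_0^\infty e^{-s}U_s\,ds$. Moreover, for $u\in D$ we have $U_su\in D$ and $\frac d{ds}U_su=AU_su$.*

**Lemma A.2.** *A closed subspace $H$ of real $L^2(\mu)$ that contains $1$ and is closed under absolute values equals $L^2(\mathcal G)$ for some $\sigma$-algebra $\mathcal G$.*

*Proof.* The space $H$ is closed under maxima, minima and $L^2$ limits. So $\mathcal G=\{B:\mathbb 1_B\in H\}$ is a $\sigma$-algebra, and $L^2(\mathcal G)\subseteq H$. For $u\in H$ and $a\in\mathbb R$, we have $\mathbb 1_{u>a}=\lim_j\min\{1,j(u-a)_+\}\in H$. Hence $u$ is $\mathcal G$-measurable. ∎

**Lemma A.3.** *Let $(U_s)$ be a measure-preserving semiflow and $\Psi$ a Borel function. If $u_1,\dots,u_r$ and $v=\Psi(u_1,\dots,u_r)$ lie in $L^2(\mathcal G)$, then $U_sv=\Psi(U_su_1,\dots,U_su_r)$.*

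*Proof.* The operator $U_s$ preserves the distribution of every linear combination of $u_1,\dots,u_r,v$. By the Cramér–Wold theorem it preserves their joint distribution, and hence the almost sure relation between them. ∎

## B Proof of Theorem 4.1

**(b) implies (a).** For $p:\mathcal X\to[0,1]$, set $\eta_p=(p,\frac{1-p}{k-1},\dots,\frac{1-p}{k-1})$, so that $T\eta_p=\eta_{Tp}$. Take $p=(2+m)/3$. Then $Tp\ge2/3$, so the predicted class is $1$ and the confidence is $Tp$. Condition (b) gives $\mathbb E[p\mid Tp]=Tp$, and hence $\mathbb E[m\mid Tm]=Tm$.

**(c) implies (a).** Equation (4.1) is equivalent to $\mathbb E[\nabla\phi(T\eta)^\top(\eta-T\eta)]=0$. For $\eta=\eta_p$, this reads

$$\mathbb E[\Lambda(Tp)(p-Tp)]=0,\qquad\Lambda(z)=\log\frac{(k-1)z}{1-z}.$$

Fix a bounded $f$ and $a\in(0,1)$, and take $p=a+\delta f$. Then $\mathbb E[\Lambda(a+\delta Tf)(f-Tf)]=0$ for all small $\delta\ne0$, and by continuity also at $\delta=0$. Differentiating $j\ge0$ times at zero gives

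$$\Lambda^{(j)}(a)\,\mathbb E[(Tf)^j(f-Tf)]=0.$$

Since $\Lambda$ is not a polynomial, for each $j$ there is an $a$ with $\Lambda^{(j)}(a)\ne0$. So $f-Tf$ is orthogonal to every polynomial in the bounded variable $Tf$. Weierstrass approximation gives (a).

**(a) implies (d).** Since $Tf$ is a conditional expectation of $f$, we have $\|Tf\|\le\|f\|$, and $T$ extends to $L^2$. By continuity,

$$\langle f-Tf,\psi(Tf)\rangle=0\qquad\text{for all }f\in L^2\text{ and all Lipschitz }\psi.\tag{B.1}$$

We first construct $\mathcal G$. Let $D=T(L^2)$ and let $H$ be its closure. If $Te=0$, subtracting (B.1) for $f$ from (B.1) for $f+e$ gives

$$\langle e,\psi(Tf)\rangle=0.\tag{B.2}$$

Taking $\psi$ to be the identity shows that $\ker T\subseteq H^\perp$. Conversely, if $f\perp H$, then (B.1) gives $\|Tf\|^2=\langle f,Tf\rangle=0$. Thus $\ker T=H^\perp$.

Now (B.2) says that $\psi(u)\in H$ for $u\in D$, and by continuity for $u\in H$. By Lemma A.2, $H=L^2(\mathcal G)$. Writing $P=\mathbb E[\cdot\mid\mathcal G]$, we have $T=TP$, and $T$ maps $H$ bijectively onto $D$.

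We next construct the semiflow. Define $A:D\to H$ by $A(Tf)=Tf-f$ for $f\in H$. Then $(I-A)T=I$ on $H$, and (B.1) becomes

$$\langle Au,\psi(u)\rangle=0\qquad(u\in D).$$

In particular $\langle Au,u\rangle=0$. By Theorem A.1, $A$ generates a contraction semigroup $(U_s)$ on $H$, and (4.2) holds.

Let $\Psi(z)$ be $\cos\xi z$ or $\sin\xi z$. Since $\Psi''$ is bounded, the map $v\mapsto\mathbb E\Psi(v)$ is Fréchet differentiable on $L^2$ with gradient $\Psi'(v)$. So for $u\in D$,

$$\frac d{ds}\mathbb E\Psi(U_su)=\langle\Psi'(U_su),AU_su\rangle=0.$$

Thus $U_su$ and $u$ have the same characteristic function. By density this holds for all $u\in H$, which proves (d).

**(d) implies (a), (b) and (c).** Let $A$ be the generator and $P=\mathbb E[\cdot\mid\mathcal G]$. Take a bounded $f:\mathcal X\to\mathbb R^r$ and set $u=Tf$. By Theorem A.1, $Au=u-Pf$ coordinatewise, and $U_su=u+sAu+o(s)$ in $L^2$.

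Let $\Psi:\mathbb R^r\to\mathbb R$ be Lipschitz, with one-sided directional derivatives $\Psi'(z;w)$ everywhere. Lemma A.3 gives $\mathbb E\Psi(U_su)=\mathbb E\Psi(u)$, so $\mathbb E[\Psi(u+sAu)-\Psi(u)]=o(s)$. By dominated convergence,

$$\mathbb E[\Psi'(u;Au)]=0.\tag{B.3}$$

If $\Psi$ is $C^1$, then $\nabla\Psi(u)$ is $\mathcal G$-measurable, and (B.3) becomes $\mathbb E[\nabla\Psi(u)^\top(f-u)]=0$. The case $r=1$ proves (a).

If all coordinates of $\eta$ are at least $\delta>0$, the same is true of $T\eta$. Choosing $\Psi$ to agree with $\phi$ near this compact part of the simplex proves (4.1) for every $\phi$ that is $C^1$ in the interior. This includes (c).

For (b), let $u=T\eta$. We first handle ties. Apply (B.3) to $w=u^i-u^j=T(\eta^i-\eta^j)$ with $\Psi(z)=|z|$:

$$\mathbb E[\mathrm{sgn}(w)Aw]+\mathbb E[\mathbb 1_{w=0}|Aw|]=0,$$

where $\mathrm{sgn}(0)=0$. By (a), $\mathbb E[Aw\mid w]=0$, so the first term vanishes. Hence $Au^i=Au^j$ almost surely on $\{u^i=u^j\}$.

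Now take $\Psi(z)=W(\max_iz_i)$, where $W'=\psi$ is bounded and continuous. With $h=\max_iu^i$, we get

$$\Psi'(u;Au)=\psi(h)\max_{i:\,u^i=h}Au^i=\psi(h)\big(h-(P\eta)^c\big)\quad\text{almost surely}.$$

Both $c$ and $h$ are $\mathcal G$-measurable, so (B.3) gives $\mathbb E[\psi(h)(h-\eta^c)]=0$. This is (b).

**Full calibration.** Conditional expectations are fully calibrated by the tower property. Conversely, suppose that $k\ge3$ and that $T\eta$ is fully calibrated for every $\eta$. For bounded $f,g$ and small $\delta>0$, take

$$\eta=(\tfrac1k,\dots,\tfrac1k)+\delta(f,g,-f-g,0,\dots,0).$$

Then $\mathbb E[f\mid Tf,Tg]=Tf$. This implies (a), so we can define $H=L^2(\mathcal G)$ as above. It also implies that $\langle f-Tf,Tg\rangle=0$ for every bounded $g$. Hence $Tf$ is the orthogonal projection of $f$ onto $H$, which is $\mathbb E[f\mid\mathcal G]$. ∎

## C Proofs for Section 4.1

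**Proof of Theorem 4.2.** Suppose first that $T$ is a looped binning. On a looped bin $B$, we have $Tm=(\kappa_L*\bar m)\circ\theta$, where $\bar m(\theta)$ is the conditional expectation of $m$ given $\theta$ under $\mu(\cdot\mid B)$. By (3.2), $\mathbb E[\mathbb 1_B\psi(Tm)(m-Tm)]=0$. The same is clear for flat bins. Summing over bins shows that $T$ is always calibrated.

Conversely, let $T$ be always calibrated with $\mathrm{df}(T)<\infty$, and take $H$, $A$ and $U_s$ from Appendix B.

*The spectrum.* The operator $T$ is Hilbert–Schmidt and hence compact. By (B.1),

$$\|2Tf-f\|^2=\|f\|^2-4\langle f-Tf,Tf\rangle=\|f\|^2.$$

So $2T-I$ is an isometry of $H$, and it is onto by the Fredholm alternative. After complexifying, $T$ is therefore compact, normal and injective on $H$. Its eigenvalues are nonzero and satisfy $|2\lambda-1|=1$, so they have the form $1/(1+i\omega)$ with $\omega\in\mathbb R$.

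For $u\in H$, the relation $Tu=u/(1+i\omega)$ is equivalent to $Au=-i\omega u$. The spectral theorem gives an orthogonal decomposition

$$H=\bigoplus_\omega H_\omega,\qquad H_\omega=\{u\in H:U_su=e^{-i\omega s}u\text{ for all }s\ge0\}.$$

Each $H_\omega$ is finite-dimensional, and only finitely many are nonzero for $\omega$ in a bounded interval.

*The bins.* By Lemma A.3, $U_s$ commutes with conjugation and absolute values, and it preserves products that lie in $L^2$. By Lemma A.2 and finite dimensionality, $H_0$ is spanned by the indicators of a finite partition. For each bin $B$ of this partition, $U_s(\mathbb 1_Bu)=\mathbb 1_BU_su$, so $\mathbb 1_BH_\omega\subseteq H_\omega$.

*The loops.* Fix $B$, and let $\Omega$ be the set of $\omega$ with $\mathbb 1_BH_\omega\ne\{0\}$. If $u\in\mathbb 1_BH_\omega$ is nonzero, then $|u|\in H_0$, so $|u|$ is a positive constant on $B$. If $w\in\mathbb 1_BH_{\omega'}$ is also nonzero, then $u\bar w$ is a nonzero element of $\mathbb 1_BH_{\omega-\omega'}$. Thus $\Omega$ is a group. Taking $\omega=\omega'$ shows that each nonzero $\mathbb 1_BH_\omega$ is one-dimensional.

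Since $\Omega$ is discrete, it is either $\{0\}$ or $\omega_0\mathbb Z$ for some $\omega_0>0$. In the first case, declare $B$ flat. In the second, write a generator of $\mathbb 1_BH_{\omega_0}$ as $\mathbb 1_Be^{2\pi i\theta}$ and set $L=2\pi/\omega_0$. Then $\mathbb 1_Be^{2\pi il\theta}$ spans $\mathbb 1_BH_{l\omega_0}$. For $l\ne0$ this function is orthogonal to $\mathbb 1_B$, so $\theta$ is uniform under $\mu(\cdot\mid B)$.

These eigenfunctions, together with the indicators of the flat bins, form an orthogonal basis of $H$. By (3.1), the looped binning just defined has the same eigenvalue as $T$ on each of them. Both operators vanish on $H^\perp$, so they are equal. ∎

**Proof of Corollary 4.3.** Continuous weights on a compact space are bounded, so Theorem 4.2 applies. Every function in the range of $T$ is continuous. In particular, the eigenfunctions $\mathbb 1_B$ and $\mathbb 1_Be^{2\pi i\theta}$ have continuous versions. As $\mu$ has full support, we may take each bin to be open and closed, and each $\theta$ to be continuous.

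Suppose that $B$ is looped, and fix $x_0\in B$. The kernel $\kappa_L$ jumps by $L$ at zero, and $\theta(x)\ne\theta(y)$ for almost every pair. Hence

$$|t(x,y)-t(y,x)|\ge\frac L{2\mu(B)}$$

for almost all $x,y$ in a small neighborhood of $x_0$. This contradicts continuity at $(x_0,x_0)$, so all bins are flat. Connectedness or strict positivity then forces a single bin.

For the Gaussian kernel, take $\mathcal X=\mathrm{supp}(\mu)$. The weights are continuous and positive, so $t\equiv1$. Comparing $t(x,y)$ with $t(x,x)$ gives $K(x-y)=K(0)$ for all $x,y\in\mathcal X$. Thus $\mathcal X$ is a single point. ∎

## D Proofs for Section 4.2

**Proof of Theorem 4.4.** An always calibrated smoother satisfies $\|Tm\|^2=\langle m,Tm\rangle$. So (2.2) becomes

$$\mathcal R_n(T,m)=\|m\|^2-\Big(1+\frac1n\Big)\langle m,Tm\rangle+\frac1n\langle m,v_T\rangle.$$

The same formula holds for $P_\Pi$. Writing $t_\Pi$ for its weights, it suffices to construct $\Pi$ so that, almost everywhere,

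$$\mathbb E\,t_\Pi(x,y)=\tfrac12\big(t(x,y)+t(y,x)\big),\qquad\mathbb E\,v_{P_\Pi}=v_T.\tag{D.1}$$

Integrating the second identity also gives $\mathbb E|\Pi|=\mathrm{df}(T)$.

We keep the flat bins and split each looped bin into preimages of arcs under $\theta$. This reduces (D.1) to the case of convolution with $\kappa_L$ on $\mathbb T$, whose symmetrized kernel is

$$G(s)=\tfrac12\big(\kappa_L(s)+\kappa_L(1-s)\big)=\frac{L\cosh(L(\frac12-s))}{2\sinh(L/2)},\qquad0<s<1.$$

Draw the number of arcs $J\ge1$ with probabilities

$$q_j=\frac{L^{2j}}{(2j)!\,(\cosh L-1)}.$$

Given $J=j$, draw the lengths $(b_1,\dots,b_j)$ from the $\mathrm{Dirichlet}(2,\dots,2)$ distribution, and rotate the resulting partition uniformly. For $j=1$, the only arc is the whole circle.

A uniformly rotated arc of length $b$ contains two given points with difference $s\in(0,1)$ with probability $(b-s)_++(b-1+s)_+$. The expected weight of such a pair is therefore

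$$Q(s)=q_1+\int_0^1\frac{(b-s)_++(b-1+s)_+}{b}\,\lambda(b)\,db,$$

where $\lambda$ is the intensity of arc lengths in $(0,1)$. For $j\ge2$, each length has the $\mathrm{Beta}(2,2j-2)$ distribution, so

$$\lambda(b)=\sum_{j\ge2}q_j\,j(2j-1)(2j-2)\,b(1-b)^{2j-3}=\frac{bL^3\sinh(L(1-b))}{4\sinh^2(L/2)}.$$

It follows that

$$Q''(s)=\frac{\lambda(s)}s+\frac{\lambda(1-s)}{1-s}=\frac{L^3\cosh(L(\frac12-s))}{2\sinh(L/2)}=G''(s).$$

So $Q-G$ is affine. It is symmetric under $s\mapsto1-s$, and it has integral zero because both kernels integrate to one. Hence $Q=G$, which is the first identity in (D.1).

For the second, $v_{P_\Pi}(y)$ is the reciprocal length of the arc containing $y$. Averaging over the rotation gives

$$\mathbb E\,v_{P_\Pi}(y)=\mathbb EJ=Q(0+)=G(0+)=\frac L2\coth\frac L2=v_T(y).$$

This proves (4.3).

For the lower bound, consider a histogram with $j$ bins. Its output $P_\Pi m$ takes at most $j$ values, so $\mathbb P(|m-P_\Pi m|\le r)\le2\rho jr$. Therefore

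$$\|m-P_\Pi m\|^2\ge\int_0^{1/(2\rho j)}2r(1-2\rho jr)\,dr=\frac1{12\rho^2j^2}.$$

By (2.3) and the AM–GM inequality,

$$\mathcal R_n(P_\Pi,m)\ge\frac1{12\rho^2j^2}+\frac{\gamma j}n\ge3\Big(\frac{\gamma^2}{48\rho^2n^2}\Big)^{1/3}\ge\frac45\Big(\frac\gamma{\rho n}\Big)^{2/3}.$$

Averaging over $\Pi$ finishes the proof. ∎

## E Proofs for Section 4.3

**Proof of Theorem 4.5(i).** For $l\ne0$, apply (2.1) to $m=\frac12+\frac12\cos2\pi lx$, with $\psi(u)=\pm(2u-1)$ on $[0,1]$. This gives

$$\big|\mathrm{Re}\,\hat K(l)-|\hat K(l)|^2\big|\le4\epsilon,\tag{E.1}$$

which also holds trivially for $l=0$.

Fix an integer $q\ne0$ and let $\beta=|1-\hat K(q)|$. By Parseval's identity, it suffices to show that $\beta\ge160^{-2}\tau(d,\epsilon)$.

Let $S$ have density $K$, and put $w=e^{-2\pi iqS}$. Define

$$z_l=1-\hat K(ql)=\mathbb E[1-w^l],\qquad a_l=\mathrm{Re}\,z_l=\tfrac12\mathbb E|1-w^l|^2.$$

We use three inequalities for $l,l'\ge0$:

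$$a_l\le|z_l|^2+4\epsilon,\qquad a_l\le l^2\beta,\qquad|z_{l+l'}|\le|z_l|+|z_{l'}|+a_l+a_{l'}.\tag{E.2}$$

The first follows from (E.1), because $\mathrm{Re}(1-z_l)-|1-z_l|^2=a_l-|z_l|^2$. The second follows from $|1-w^l|\le l|1-w|$ and $a_1\le\beta$. The third follows by applying AM–GM to the last term of

$$1-w^{l+l'}=(1-w^l)+(1-w^{l'})-(1-w^l)(1-w^{l'}).$$

Set $r_j=\max_{0\le l\le2^j}|z_l|$ and $\delta_j=\min\{4\epsilon,4^j\beta\}$, so that $r_0=\beta$. The first two inequalities in (E.2) give $a_l\le r_j^2+\delta_j$ for $l\le2^j$. Every integer in $[0,2^{j+1}]$ is a sum of two integers in $[0,2^j]$, so the third gives

$$1+2r_{j+1}\le(1+2r_j)^2+4\delta_j\le(1+2r_j)^2(1+4\delta_j).$$

Taking logarithms and iterating, we obtain for every $J\ge0$

$$2^{-J}\log(1+2r_J)\le2\beta+2\sum_{j\ge0}\min\{4\epsilon2^{-j},2^j\beta\}\le2\beta+16\sqrt{\epsilon\beta}.\tag{E.3}$$

In the last step, the sum splits into two geometric series, each of whose terms is at most $2\sqrt{\epsilon\beta}$.

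Choose $J$ with $d\le2^J<2d$. If $r_J\le1/4$, then

$$d\ge\int K^2\ge\sum_{|l|\le2^J}|\hat K(ql)|^2\ge2d\cdot\frac9{16}>d,$$

a contradiction. Hence $\log(1+2r_J)>\log\frac32>\frac25$, and (E.3) yields

$$\beta+8\sqrt{\epsilon\beta}\ge\frac1{10d}.$$

So either $\beta\ge1/(20d)$ or $\epsilon\beta\ge1/(160d)^2$. Both imply the claim. ∎

**Proof of Theorem 4.5(ii).** The function $x\coth x$ is increasing and at most $1+x$ for $x>0$. By (3.1), $\mathrm{df}(\kappa_L)\le1+d/2\le d$ for every $L\le d$.

If $\epsilon\le1/d$, take $K=\kappa_d$, which is always calibrated. Its output is the average of $m(x-S)$ for an exponential variable $S$ with mean $1/d$. Hence

$$\|m-K*m\|\le\|m'\|/d\le\|m''\|/d,$$

where the last step follows from Parseval's identity.

If $\epsilon>1/d$, let $K$ be the wrapping of (4.4). It is a mixture of $\kappa_d(s)$ and $\kappa_{\epsilon d}(-s)$, with weights $1/(1+\epsilon)$ and $\epsilon/(1+\epsilon)$. Convexity gives $\mathrm{df}(K)\le d$.

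For any $m$ with values in $[0,1]$, let $u_1$ and $u_2$ be the outputs of these two components. They satisfy $u_1'=d(m-u_1)$ and $u_2'=-\epsilon d(m-u_2)$. Thus $u=K*m=(u_1+\epsilon u_2)/(1+\epsilon)$ satisfies

$$m-u=\frac{u'}d+\epsilon(m-u_2).$$

As in (3.2), the first term integrates to zero against $\psi(u)$. The second is at most $\epsilon$ in absolute value. So $\mathrm{ECE}^*(K)\le\epsilon$.

Finally, the density (4.4) has mean zero and second moment $2/(\epsilon d^2)$. Taylor's formula and Minkowski's inequality give $\|m-K*m\|\le\|m''\|/(\epsilon d^2)$. ∎

**Proof of Corollary 4.6.** By compactness, $m(1-m)\ge\gamma$ for some $\gamma>0$. Kernels with infinite degrees of freedom have infinite risk. For any other admissible kernel, set $d=2\,\mathrm{df}(K)\ge2$. Equation (2.3) and Theorem 4.5(i) give

$$\mathcal R_n(K,m)\gtrsim\min\Big\{\frac1{d^2}+\frac dn,\ \frac1{\epsilon^2d^4}+\frac dn\Big\}\gtrsim\min\big\{n^{-2/3},\ \epsilon^{-2/5}n^{-4/5}\big\}.$$

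For the upper bound, use (2.3) and Theorem 4.5(ii), with $d=2n^{1/3}$ if $\epsilon\le n^{-1/3}$ and $d=2(n/\epsilon^2)^{1/5}$ otherwise. ∎
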